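\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=27mm]{geometry}
\usepackage{float}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{THEO}{Theorem}
\newtheorem{ASSM}[THEO]{Assumption}
\newtheorem{CORO}[THEO]{Corollary}
\newtheorem{LEMM}[THEO]{Lemma}

\def\B{\bm B}\def\C{\bm C}\def\D{\bm D}\def\G{\bm G}\def\I{\bm I}
\def\J{\bm J}\def\K{\bm K}\def\L{\bm L}\def\M{\bm M}\def\O{\bm O}
\def\P{\bm P}\def\R{\bm R}\def\S{\bm S}\def\T{\bm T}\def\U{\bm U}
\def\V{\bm V}\def\X{\bm X}\def\Y{\bm Y}\def\Z{\bm Z}
\def\one{\bm 1}\def\BSigma{\bm\Sigma}\def\BGamma{\bm\Gamma}\def\BDelta{\bm\Delta}
\def\EC{\mathcal E}\def\FC{\mathcal F}\def\NC{\mathcal N}\def\QC{\mathcal Q}
\def\Real{\mathbb R}\def\SMAT{\mathbb S}\def\Ex{\mathbb E}
\def\va{\mathsf a}\def\vc{\mathsf c}\def\vd{\mathsf d}
\def\vg{\mathsf g}\def\vh{\mathsf h}\def\vo{\mathsf o}
\DeclareMathOperator{\cond}{cond}
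\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The Graphical Lasso Path on $n$ Variables\\
Can Visit $2^{(1-o(1))n^2/2}$ Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical lasso is the $\ell_1$-penalized case of log-det semidefinite programming (SDP). As its weight varies, the nonzero pattern of the solution runs through a sequence of graphs. We show that, for a suitable $n\times n$ positive definite correlation matrix, this sequence contains $2^{\binom n2-O(n^{3/2})}$ different graphs. The leading term of the exponent is optimal. For each fixed $\kappa>1$, there can still be $2^{\Omega(n^2)}$ graphs when the condition number is at most $\kappa$. For infinitely many $n$, we also construct an ill-conditioned Gaussian distribution such that, for each $N\ge n$, the path computed from $N$ samples contains $2^{\Omega(n^2)}$ graphs with probability at least $0.99$. In contrast, for the covariance matrix of $N\ge 2n+6$ Gaussian samples, the expected number of graphs is bounded by a polynomial in $n$, $N$ and the population condition number.
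\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the way in which the solution of a log-determinant semidefinite program depends on its weights. A general form of such programs is
\begin{equation}\label{primal}
\begin{split}
\min_{\X\in\SMAT^n}&\ \ \C\bullet\X-\mu\log\det\X+\sum_{h=1}^H\lambda_h\|\QC_h(\X)\|_{p_h}\\
\mbox{s.t.}&\ \ \mathcal A(\X)=\bm b,\ \X\succ\O.
\end{split}\tag{$\mathcal P$}
\end{equation}
Here $\SMAT^n$ is the space of symmetric matrices of order $n$ with the trace inner product $\bullet$, the maps $\mathcal A$ and $\QC_h$ are linear, $\mu>0$, $\lambda_h\ge0$ and $p_h\in[1,\infty]$. Namchaisiri and Yamashita~\cite{NY} introduced \eqref{primal} to unify estimators of Gaussian graphical models, including those with block penalties~\cite{DGK} and hidden clusters~\cite{LSTW}. Extending Nakagaki et al.~\cite{NFKY}, they gave a dual spectral projected gradient (DSPG) method that solves it for fixed weights.

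The basic member of this family is the graphical lasso~\cite{YL,BED,FHT}:
\begin{equation}\label{gl}
\min_{\X\succ\O}\ \C\bullet\X-\log\det\X+\lambda|\X|_\theta,
\qquad |\X|_\theta:=\sum_{i\ne j}|X_{ij}|+\theta\sum_i|X_{ii}|.
\end{equation}
We take $\mu=1$, since $\mu$ only rescales the solution. The constant $\theta\in\{0,1\}$ specifies whether the diagonal is penalized, and either value may be fixed throughout. For $\C\succ\O$ there is a unique solution $\X(\lambda)$. The estimated model is the graph with edge set
\[
G(\C,\lambda):=\{\{i,j\}: i\ne j,\ X_{ij}(\lambda)\ne0\}.
\]
A good weight is not known in advance, so in practice a solver is run for many weights and the resulting graphs are compared. We ask how many candidates one data set can produce, that is, how large
\[
\pi(\C):=\#\{G(\C,\lambda):\lambda>0\}
\]
can be. Any procedure that lists all candidates, whether by path following or by repeated calls to DSPG, must produce $\pi(\C)$ outputs.

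Several known facts suggest that $\pi(\C)$ is small. Witten et al.~\cite{WFS} and Mazumder and Hastie~\cite{MH} showed that the connected components of $G(\C,\lambda)$ are obtained by thresholding $\C$. They therefore change at most $n-1$ times. Fattahi and Sojoudi~\cite{FS} gave conditions under which the graph itself is obtained by thresholding, and thresholding yields at most $\binom n2+1$ graphs. Krishnamurthy and d'Aspremont~\cite{KA} developed a path-following algorithm, and G'Sell et al.~\cite{GTT} based significance tests on knots of the path.

For quadratic problems, on the other hand, long paths are known. G\"artner et al.~\cite{GJM} constructed exponentially long paths for support vector machines. The work closest to ours is that of Mairal and Yu~\cite{MY}, who proved that the lasso with $p$ coefficients can have $(3^p+1)/2$ linear pieces. Li and Singer~\cite{LS} then showed that Gaussian perturbation of the design makes the lasso path polynomially long. The construction of \cite{MY} chooses a new design column for each coefficient, on widely separated scales. This freedom is not available in \eqref{gl}. Its Hessian is a Kronecker square, and $\C$ has only about one free entry for each possible edge. We are not aware of published work that determines the worst-case growth of $\pi(\C)$.

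We prove the following results.
\begin{itemize}
\item The maximum of $\log_2\pi(\C)$ over positive definite correlation matrices of order $n$ is $\binom n2-O(n^{3/2})$. It remains $\Omega(n^2)$ when the condition number is at most any fixed $\kappa>1$. One path on $12m+1$ variables can induce every graph on $m$ prescribed variables (Theorem~\ref{thm:main} and Corollary~\ref{cor:count}).
\item Long paths can survive sampling noise. For infinitely many $n$ and every $c\ge1$, there is an ill-conditioned $\BSigma$ such that \emph{every} $\C$ with $c^{-1}\BSigma\preceq\C\preceq c\BSigma$ has $\pi(\C)\ge2^{n^2/18-O(n^{3/2})}$, also after standardization (Theorem~\ref{thm:robust}). For large $c$, this covers $N\ge n$ Gaussian samples with high probability.
\item Good conditioning and sampling noise together make the path short. For the covariance matrix of $N\ge2n+6$ samples from a Gaussian distribution with condition number $\kappa$, we have $\Ex\,\pi(\C)=O(n^4N^{1/2}\kappa^{3/2})$ (Theorem~\ref{thm:upper}).
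\end{itemize}
The lower bounds concern exact nonzero patterns. The entries that switch are extremely small, and we do not bound the bit length of the data. These bounds do not limit approximation of the path in objective value.

Section~\ref{sec:construction} presents the construction, and Section~\ref{sec:analysis} analyzes its path. Section~\ref{sec:sample} treats sampled data. Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation and symbols}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\cond(\C):=\|\C\|\|\C^{-1}\|$. All-one vectors and matrices are denoted by $\one$ and $\J$, and coordinate vectors by $\bm e_i$. The bracket $[\cdot]$ equals $1$ if the enclosed statement holds and $0$ otherwise, and $x_+:=\max\{x,0\}$.

A \emph{pair} is a set $e=\{i,j\}$ of two distinct indices, and $U_e:=U_{ij}$ for a symmetric matrix $\U$. We say that $\U$ is \emph{supported on} a set $\FC$ of pairs if all its other entries, including the diagonal, vanish. Such a matrix is padded with zeros when a larger order is needed. If $\K\succ\O$, then
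\begin{equation}\label{bij}
\U\mapsto\big((\K\U\K)_e\big)_{e\in\FC}\ \mbox{ maps the matrices supported on $\FC$ bijectively onto $\Real^{\FC}$,}
\end{equation}
because $\U\bullet\K\U\K>0$ for $\U\ne\O$.

\section{The proposed construction}\label{sec:construction}

A matrix $\X\succ\O$ solves \eqref{gl} if and only if there is a symmetric $\BDelta$ with
\begin{equation}\label{kkt}
\X^{-1}=\C+\lambda\BDelta,\qquad \Delta_{ii}=\theta,\qquad
\begin{cases}\Delta_e=\sign X_e&\mbox{if }X_e\ne0,\\ |\Delta_e|\le1&\mbox{if }X_e=0.\end{cases}
\end{equation}
We call the solution \emph{strict} if $|\Delta_e|<1$ whenever $X_e=0$. Multiplying $\C$ and $\lambda$ by the same positive number changes neither the graph nor strictness.

Near a matrix $\K$, condition \eqref{kkt} linearizes to a complementarity problem for the map $\U\mapsto\K\U\K$. We choose $\K$ close to the identity so that this map passes a signal along one long chain of pairs. The signal weakens at each step, which makes feedback negligible. Most pairs of the chain fold the signal by the tent map, and each fold doubles the number of patterns. Repeated folding is a familiar source of exponential behavior, for instance in parametric linear programming~\cite{Murty} and in deep networks~\cite{Telgarsky}. Two further problems must be solved here. Almost all pairs have to fit into the chain despite the Kronecker structure, and a change of $\lambda$ has to act directly on the first pair of the chain only.

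\begin{ASSM}\label{assm}
The integers $m,k,l,d$ satisfy $m\ge2$, $l\ge k\ge1$ and $d\ge mk+9m+2l$.
\end{ASSM}

The indices $1,\dots,mk$ are called \emph{principal}. We divide them into $m$ consecutive \emph{blocks} of size $k$, and $P(i):=\lceil i/k\rceil$ is the block of $i$. The principal indices $i>k$ are called \emph{rows}. The pairs that we will control are
\[
\EC:=\{\{i,j\}: i,j\le mk,\ P(i)\ne P(j),\ i\not\equiv j\pmod l\}.
\]
Algorithm~\ref{alg} builds the chain and the matrix. It uses fewer than $9m+2l$ auxiliary indices, so they can be taken from $\{mk+1,\dots,d\}$.

\begin{algorithm}[H]
\caption{Construction of a chain of pairs and a matrix $\K\in\SMAT^d$, given $\varepsilon>0$}\label{alg}
\begin{description}
\item[Step 0.] Introduce auxiliary indices $\vo$; $\va_Q,\va'_Q$ for $1\le Q\le m-1$; $\vc_Q$ for $1\le Q\le m-2$; $\vd_P,\vd'_P$ for $2\le P\le m$; and $\vg_i,\vg'_i,\vh_i,\vh'_i$ for each row $i<mk$. Rows that are congruent modulo $l$ share $\vg_i$ and $\vg'_i$. Rows with the same value of $(P(i),P(i+1))$ share $\vh_i$ and $\vh'_i$. Otherwise these indices are distinct.

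\item[Step 1.] For $Q<m$, \emph{segment} $Q$ is the list $(\va_Q,\mbox{block }Q,\va'_Q)$, with positions $0,\dots,k+1$. For $P\ge2$, \emph{route} $P$ is the list
\[
(\vd_P,\ \mbox{segment }1,\ \vc_1,\ \mbox{segment }2,\ \dots,\ \vc_{P-2},\ \mbox{segment }P-1,\ \vd'_P).
\]
The \emph{track} of row $i$ lists the pairs $\{i,j\}$ as $j$ runs through route $P(i)$. The \emph{chain} lists the tracks of rows $k+1,\dots,mk$ in this order, with the two \emph{connectors} $\{\vg_i,\vh_i\}$, $\{\vg'_i,\vh'_i\}$ between tracks $i$ and $i+1$.

\item[Step 2.] Two consecutive pairs $\{i,j\},\{i,j'\}$ of a track form a \emph{segment step} if $j,j'$ lie in one segment, and a \emph{link} otherwise. A step to or from a connector is a \emph{jump}. Define the depth $\phi$ to be $0$ at the first pair $e_1=\{k+1,\vd_2\}$, and let it increase by $1$ at a link, by $2$ at a jump, and by $L_Q$ at a step in segment $Q$. Here $L_1:=1$, and for $2\le P<m$ the integer $L_P$ exceeds all depths on the tracks of block $P$. These depths involve only $L_1,\dots,L_{P-1}$.

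\item[Step 3.] Start from $\K=\I$. For positions $q<p$ of segment $Q$, set the corresponding entry to $\gamma_{pq}\,\varepsilon^{(p-q)L_Q}$, where
\[
\gamma_{p0}:=-2^{p-1},\qquad \gamma_{pq}:=2^{p-q+1}\quad(q\ge1).
\]
Set the entry $-\varepsilon$ between consecutive indices in each of the lists
\begin{gather*}
(\va'_Q,\vc_Q,\va_{Q+1}),\qquad(\vd_P,\va_1),\qquad(\va'_{P-1},\vd'_P),\qquad(k+1,\vo,\vd_2),\\
(i,\vg_i,\vg'_i,i+1),\qquad(\vd'_{P(i)},\vh_i,\vh'_i,\vd_{P(i+1)}),
\end{gather*}
where $1\le Q\le m-2$, $2\le P\le m$, and $i<mk$ is a row.
\end{description}
\end{algorithm}

No pair occurs twice in the chain. For connectors this follows from $l\ge k$, since a row is determined by its block and its residue modulo $l$. A chain pair with two principal indices is called a \emph{digit}. The digits are exactly the pairs of principal indices from different blocks. Let $\FC$ be the set of chain pairs that remains after deleting the digits $\{i,j\}$ with $i\equiv j\pmod l$. Then $\EC$ is the set of digits in $\FC$. The chain and the depths do not depend on $\varepsilon$, and $\K\to\I$ as $\varepsilon\to0$.

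\section{Path analysis}\label{sec:analysis}

Assumption~\ref{assm} is in force throughout this section. Lemmas~\ref{lem:sep} and~\ref{lem:limit} exclude unwanted interactions between pairs. Lemma~\ref{lem:tent} solves the linearized problem, and Lemma~\ref{lem:lift} returns to the nonlinear one. Lemma~\ref{lem:cancel} directs the effect of $\lambda$ to the first pair. Theorem~\ref{thm:main} combines these results.

In the first three lemmas, $\K$ is the output of Algorithm~\ref{alg}. We write $\NC(i):=\{v:K_{iv}\ne0\}$, so that $i\in\NC(i)$.

\begin{LEMM}\label{lem:sep}
The matrix $\K$ vanishes on every chain pair. If $\{i,j\}\in\FC$ and $K_{vw}>0$, where $v=w$ is allowed, then $K_{iv}K_{wj}=0$. The only exception is $\{i,j\}=e_1$ with $v=w=\vo$, where the product is positive.
\end{LEMM}

\begin{proof}
If $K_{vw}>0$, then $v=w$ or $v,w$ lie in one segment. It therefore suffices to determine when $\NC(i)$ and $\NC(j)$ intersect or meet a common segment.

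For a connector, one of the two sets consists of principal indices and indices of types $\vg,\vg'$. The other consists of indices of types $\vd,\vd',\vh,\vh'$. They are disjoint, and the second meets no segment.

Now let $i$ be a row and let $j$ lie on route $P=P(i)$. The set $\NC(i)$ consists of $i$, segment $P$ if $P<m$, and possibly $\vg_i,\vg'_{i-1},\vo$. The set $\NC(j)$ contains no index of block $P$ and meets only segments numbered below $P$. Thus $K_{ij}=0$, and no segment meets both sets. An index of type $\vg$ or $\vg'$ lies in both sets only if $j$ is principal and $j\equiv i\pmod l$, which is excluded in $\FC$. Finally, $\vo$ lies in both sets exactly when $\{i,j\}=e_1$, and then $K_{i\vo}K_{\vo j}=\varepsilon^2$.
\end{proof}

For chain pairs $e=\{i,j\}$ and $f=\{v,w\}$, put
\[
W_{ef}:=K_{iv}K_{jw}+K_{iw}K_{jv},\qquad M^\varepsilon_{ef}:=\varepsilon^{\phi(f)-\phi(e)}W_{ef}.
\]
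Then $(\K\U\K)_e=\sum_fW_{ef}U_f$ for every $\U$ supported on the chain. The rescaling by depth makes this system triangular in the limit.

\begin{LEMM}\label{lem:limit}
As $\varepsilon\to0$, the matrix $\M^\varepsilon$ converges to a matrix $\M$ that is lower triangular in the chain order and has unit diagonal. Its nonzero entries below the diagonal are the following:
\begin{itemize}
\item[{\rm(i)}] $M_{ef}=\gamma_{pq}$ if $f,e$ lie on one track, at positions $q<p$ of one segment;
\item[{\rm(ii)}] $M_{ef}=-1$ if $(f,e)$ is a link, and $M_{ef}=1$ if $(f,e)$ is a jump.
\end{itemize}
\end{LEMM}

\begin{proof}
Lemma~\ref{lem:sep} gives $W_{ee}=1$. Let $f$ precede $e$. If $W_{ef}=\gamma\varepsilon^{\phi(e)-\phi(f)}$, then $M^\varepsilon_{ef}=\gamma$ and $M^\varepsilon_{fe}\to0$. If $W_{ef}=o(\varepsilon^{\phi(e)-\phi(f)})$, both entries tend to zero. There are three cases.

First consider two pairs $\{i,j\},\{i,w\}$ of one track. By Lemma~\ref{lem:sep}, their entry in $\bm W$ is $K_{jw}$. Two distinct indices of a route have a nonzero entry in $\K$ only if they lie in one segment or are consecutive. Steps~2 and~3 therefore give (i) and the value on links.

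Next consider $e=\{i,j\}$ and $f=\{i',w\}$ on the tracks of rows $i>i'$. The index $w$ is of type $\vc,\vd,\vd'$ or lies in a segment numbered below $P(i)$. Hence $K_{iw}=0$ and $W_{ef}=K_{ii'}K_{jw}$. This vanishes unless $i,i'$ lie in one block $P<m$. In that case it is $O(\varepsilon^{L_P})$, and $L_P>\phi(e)-\phi(f)$.

Finally consider the connector $\{\vg_i,\vh_i\}$. A chain pair that interacts with it has one index in $\NC(\vh_i)=\{\vd'_{P(i)},\vh_i,\vh'_i\}$ and the other in $\NC(\vg_i)$. The second set contains only $\vg_i$, $\vg'_i$ and rows congruent to $i$. A chain pair containing $\vd'_{P(i)}$ has its row in block $P(i)$, and $i$ is the only row of that block with its residue. Apart from itself, the connector thus interacts only with its predecessor and its successor, each time with entry $\varepsilon^2$. The same argument applies to $\{\vg'_i,\vh'_i\}$, with $\vd_{P(i+1)}$ and the residue of $i+1$. This gives the value on jumps.
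\end{proof}

The next lemma shows that a single parameter, entering at $e_1$, selects any subset of $\EC$.

\begin{LEMM}\label{lem:tent}
For every sufficiently small $\varepsilon$, there is $\bm b\in\Real^{\FC}$ with the following property. For each $A\subseteq\EC$, there are $s_A>0$ and a matrix $\U^A$, supported on $\FC\setminus A$ and positive there, such that
\begin{equation}\label{lcp}
(\K\U^A\K)_e-b_e-s_A[e=e_1]\
\begin{cases}=0&\mbox{for }e\in\FC\setminus A,\\ >0&\mbox{for }e\in A.\end{cases}
\end{equation}
\end{LEMM}

\begin{proof}
We first work on the whole chain with the limit matrix $\M$. Set $\hat b_e=-1/2$ on digits, $\hat b_e=1$ on pairs reached by a jump, and $\hat b_e=0$ elsewhere. For $s\in(0,1)$, define recursively
\[
x_e:=\hat b_e+s[e=e_1]-\sum_{f\ \mathrm{before}\ e}M_{ef}u_f,\qquad u_e:=(x_e)_+.
\]
Then
\begin{equation}\label{limitlcp}
(\M\bm u)_e-\hat b_e-s[e=e_1]=(-x_e)_+.
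\end{equation}
Put $\sigma_e:=x_e+1/2$ on digits and $\sigma_e:=x_e$ elsewhere, so that $\sigma_{e_1}=s$. We claim that $\sigma$ stays in $[0,1]$ and evolves as follows. A jump replaces $\sigma$ by $1-\sigma$. A step leaving a digit replaces $\sigma$ by the tent map $2\sigma-4(\sigma-1/2)_+$. Every other step preserves $\sigma$.

We argue by induction along the chain. Links and jumps join two non-digits, and $u=\sigma$ at the earlier one, so the claim for them follows from Lemma~\ref{lem:limit}(ii). Within a segment, indexing by position, we have
\[
\sigma_p=2^{p-1}u_0-\sum_{1\le q<p}2^{p-q+1}u_q\qquad(1\le p\le k+1).
\]
Hence $\sigma_1=u_0=\sigma_0$, and $\sigma_{p+1}=2\sigma_p-4u_p$ with $u_p=(\sigma_p-1/2)_+$ for $1\le p\le k$. This proves the claim.

Let $A'$ be the union of $A$ and the digits outside $\FC$. The tent map sends each of $(0,1/2)$ and $(1/2,1)$ onto $(0,1)$. Working backwards along the chain, we find $s=s_A$ for which all $\sigma_e$ lie in $(0,1)$, with $\sigma_e<1/2$ on $A'$ and $\sigma_e>1/2$ on the other digits. On $A'$, the vector $\bm u$ then vanishes and \eqref{limitlcp} is positive. Outside $A'$, the vector $\bm u$ is positive and \eqref{limitlcp} vanishes.

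Every principal submatrix of $\M$ is invertible. For small $\varepsilon$, we can therefore replace $\M$ by $\M^\varepsilon$ and solve the equations outside $A'$ by a vector $\bm u^\varepsilon$ that vanishes on $A'$ and tends to $\bm u$. The strict inequalities persist, and one threshold for $\varepsilon$ serves the finitely many sets $A$. Now $U^A_e:=\varepsilon^{\phi(e)}u^\varepsilon_e$ and $b_e:=\varepsilon^{\phi(e)}\hat b_e$ satisfy \eqref{lcp}.
\end{proof}

We call a positive definite matrix $\K$ of order at least $d$ \emph{admissible} if it vanishes on $\FC$ and has the property in Lemma~\ref{lem:tent}. Both conditions involve only its leading submatrix of order $d$. They are preserved when $K_{ij}$ is replaced by $\delta_i\delta_jK_{ij}$ with all $\delta_i>0$: divide $U^A_{ij}$ by $\delta_i\delta_j$, and multiply the relation \eqref{lcp} for $e=\{i,j\}$ by $\delta_i\delta_j$. The \emph{sign matrix} $\S$ of $\K$ is defined by
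\[
S_{ii}:=\theta,\qquad S_e:=1\ \mbox{ if }K_e>0,\qquad S_e:=-1\ \mbox{ if }K_e\le0.
\]
In particular, $S_e=-1$ on $\FC$.

\begin{LEMM}\label{lem:lift}
Let $\K$ be admissible, and let $\D$ be symmetric with $(\K\D\K)_e=-[e=e_1]$ for $e\in\FC$. There is a symmetric $\BGamma$ with zero diagonal such that the following holds. For all small $\eta>0$ and all $A\subseteq\EC$, there is $\U^A_\eta$, supported on $\FC\setminus A$, for which
\[
\X^A:=\big(\K^{-1}+\eta(\BGamma+s_A\D+\U^A_\eta)\big)^{-1}
\]
is positive definite, vanishes on $\FC\setminus A$, and satisfies $\sign X^A_e=S_e$ on all other pairs. Moreover, $\U^A_\eta\to\U^A$ and $\X^A\to\K$ as $\eta\to0$.
\end{LEMM}

\begin{proof}
By \eqref{bij} for the set of all pairs, we may prescribe the off-diagonal entries of $\K\BGamma\K$. On $\FC$ we prescribe $-b_e$. On the other pairs we prescribe a value so large that $\K(\BGamma+s_A\D+\U^A)\K$ is positive there for every $A$.

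Fix $A$. For $\U$ supported on $\FC\setminus A$, consider
\[
\bm\Phi(\eta,\U):=\eta^{-1}\Big(\K-\big(\K^{-1}+\eta(\BGamma+s_A\D+\U)\big)^{-1}\Big).
\]
This function extends analytically to $\eta=0$, with $\bm\Phi(0,\U)=\K(\BGamma+s_A\D+\U)\K$. By \eqref{lcp}, $\bm\Phi(0,\U^A)$ vanishes on $\FC\setminus A$ and is positive on all other pairs. By \eqref{bij} and the implicit function theorem, there is $\U^A_\eta\to\U^A$ for which $\bm\Phi(\eta,\U^A_\eta)$ has the same two properties. The assertions follow from $\X^A=\K-\eta\bm\Phi(\eta,\U^A_\eta)$, since $\K$ vanishes on $\FC$ and its nonzero entries keep their signs.
\end{proof}

In \eqref{kkt}, a change of $\lambda$ moves $\X^{-1}$ in the direction $\S$. We thus need $\K\S\K$ to vanish on $\FC\setminus\{e_1\}$. We obtain this by adding independent variables whose average acts as a common factor. For one added variable and $\theta=1$, the required loading $\sqrt2-1$ is the value at which the incoherence condition of Ravikumar et al.~\cite{RWRY} breaks down for a star graph.

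\begin{LEMM}\label{lem:cancel}
For every $n>d$, there is an admissible $\K\in\SMAT^n$ such that $\K^{-1}$ has unit diagonal, $\cond(\K)<(1+\sqrt{d/(n-d)})^4$, and
\[
(\K\S\K)_e=\alpha[e=e_1]\qquad(e\in\FC)
\]
for some $\alpha>0$.
\end{LEMM}

\begin{proof}
Put $t:=n-d$ and $r:=1/(1+\sqrt{2-(1-\theta)/t})\le1/2$. Rescale the output of Algorithm~\ref{alg} diagonally to a matrix $\K_1$ whose inverse has all diagonal entries equal to $1-r^2/t$. As $\varepsilon\to0$, we have $\K_1^{-1}\to(1-r^2/t)\I$. Hence $\bm y:=\K_1\one$ has positive entries for small $\varepsilon$. Define
\[
\T:=\begin{pmatrix}\I&\frac rt\J\\ \O&\I\end{pmatrix},\qquad
\K^{-1}:=\T\diag(\K_1^{-1},\I)\T^\top
=\begin{pmatrix}\K_1^{-1}+\frac{r^2}t\J&\frac rt\J\\ \frac rt\J&\I\end{pmatrix},
\]
with blocks of orders $d$ and $t$. This matrix has unit diagonal, and
\[
\K=\begin{pmatrix}\K_1&-\frac rt\bm y\one^\top\\[2pt]
-\frac rt\one\bm y^\top&\I+\frac{r^2}{t^2}(\one^\top\bm y)\J\end{pmatrix}
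\]
is admissible.

Write $\S=\S'-\J$. The matrix $\S'$ has diagonal $1+\theta$, equals $2$ on the pairs where $\K$ is positive, and vanishes elsewhere. Its off-diagonal blocks are therefore zero, and the entries of its last block sum to $2t^2-(1-\theta)t$. Also $(\K\one)_i=(1-r)y_i$ for $i\le d$. For $i,j\le d$ we obtain
\[
(\K\S\K)_{ij}=\sum_{v,w\le d}K_{iv}S'_{vw}K_{wj}
+\Big(r^2\Big(2-\frac{1-\theta}t\Big)-(1-r)^2\Big)y_iy_j.
\]
The last term vanishes by the choice of $r$. By Lemma~\ref{lem:sep}, the sum is positive at $e_1$ and zero on the rest of $\FC$.

Let $x:=\sqrt{d/t}$. Since $\|\T\|,\|\T^{-1}\|\le1+x/2$, we have
\[
\limsup_{\varepsilon\to0}\cond(\K)\le(1+x/2)^4\big(1-\tfrac1{4t}\big)^{-1}.
\]
From $x\ge1/t$ we get $(1-\frac1{4t})^{-1}\le1+\frac1{3t}\le\frac{1+x}{1+x/2}$. The upper limit is thus smaller than $(1+x)^4$, and it remains to take $\varepsilon$ small.
\end{proof}

We can now prove the main theorem.

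\begin{THEO}\label{thm:main}
Let Assumption~\ref{assm} hold and let $n>d$. There is a positive definite correlation matrix $\C\in\SMAT^n$ with
\[
\cond(\C)<\Big(1+\sqrt{d/(n-d)}\Big)^4
\]
and the following property. For every $A\subseteq\EC$, there is $\lambda_A>0$ such that the solution of \eqref{gl} is strict and its zero pairs are exactly $\FC\setminus A$. In particular, $G(\C,\lambda_A)\cap\EC=A$ and $\pi(\C)\ge2^{|\EC|}$.
\end{THEO}

\begin{proof}
Take $\K$ and $\alpha$ from Lemma~\ref{lem:cancel}, and apply Lemma~\ref{lem:lift} with $\D:=-\S/\alpha$. Fix $\lambda_0\in(0,1)$ so small that $\K^{-1}-\lambda_0\S$ is positive definite and satisfies the bound on the condition number. For small $\eta>0$, put
\[
\C:=\K^{-1}-\lambda_0\S+\eta\BGamma,\qquad
\lambda_A:=\lambda_0-\frac{\eta s_A}\alpha>0,\qquad
\BDelta:=\S+\frac\eta{\lambda_A}\U^A_\eta.
\]
The matrix $\C$ does not depend on $A$, is positive definite, and satisfies the same bound. Moreover,
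\[
\C+\lambda_A\BDelta=\K^{-1}+\eta(\BGamma+s_A\D+\U^A_\eta)=(\X^A)^{-1}.
\]
On $\FC\setminus A$, we have $X^A_e=0$, and $\Delta_e\in(-1,1)$ because $U^A_e>0$ and $\eta$ is small. On all other pairs, $\Delta_e=S_e=\sign X^A_e$. By \eqref{kkt}, $\X^A$ is the solution and is strict. The diagonal of $\C$ is the constant $1-\theta\lambda_0$. Dividing $\C$ and all $\lambda_A$ by this constant gives a correlation matrix.
\end{proof}

For $d\ge64$, the choice $m=k=l=\lfloor\sqrt d\rfloor-6$ satisfies Assumption~\ref{assm} and gives
\begin{equation}\label{size}
|\EC|=\tfrac12k^2(k-1)^2\ge\tfrac12(\sqrt d-8)^4\ge\tfrac12d^2-16d^{3/2}.
\end{equation}

\begin{CORO}\label{cor:count}
The following statements hold for positive definite correlation matrices.
\begin{itemize}
\item[{\rm(i)}] The maximum of $\log_2\pi(\C)$ in order $n$ is $\binom n2-O(n^{3/2})$.
\item[{\rm(ii)}] Let $\kappa>1$, $a:=(\kappa^{1/4}-1)^2$ and $\beta:=a/(1+a)$. For each $n$, there is $\C$ of order $n$ with $\cond(\C)\le\kappa$ and $\log_2\pi(\C)\ge\beta^2n^2/2-O(n^{3/2})$.
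\item[{\rm(iii)}] For each $m\ge2$, there is $\C$ of order $12m+1$ such that every graph on $\{1,\dots,m\}$ is the subgraph of some $G(\C,\lambda)$ induced on these indices.
\end{itemize}
\end{CORO}

\begin{proof}
Use \eqref{size} with $d=n-1$ for (i) and with $d=\lfloor\beta n\rfloor$ for (ii). If $d<64$, the matrix $\C=\I$ suffices. The upper bound in (i) is the number of all graphs. For (iii), take $k=1$, $l=m$ and $d=12m$, so that $\EC$ consists of all pairs in $\{1,\dots,m\}$.
\end{proof}

The result carries over to other unconstrained instances of \eqref{primal}. Part (i) below includes the hidden clustering model~\cite{LSTW} with a small clustering weight, and part (ii) includes block penalties as in~\cite{DGK}.

\begin{CORO}\label{cor:general}
Let $\C$ be the matrix in Theorem~\ref{thm:main}.
\begin{itemize}
\item[{\rm(i)}] Fix linear maps $\QC_h$ and exponents $p_h$. The graphs at the weights $\lambda_A$ do not change if $\C$ is perturbed slightly and terms $\lambda\rho_h\|\QC_h(\X)\|_{p_h}$ with sufficiently small $\rho_h\ge0$ are added to \eqref{gl}. In particular, $\C$ can be taken rational.
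\item[{\rm(ii)}] Let $\theta=1$ and $p\in[1,\infty]$. Take the data $\C\otimes\I_r$ and the penalty $\lambda\sum_{i,j}\|\X_{[ij]}\|_p$, where $\X_{[ij]}$ are the $r\times r$ blocks and the norm is entrywise. The path contains at least $2^{|\EC|}$ patterns of nonzero blocks.
\end{itemize}
\end{CORO}

\begin{proof}
(i) The objective is strictly convex and is coercive uniformly for nearby data, so its minimizer depends continuously on $\C$ and the $\rho_h$. The added terms contribute $O(\sum_h\rho_h)$ to \eqref{kkt}. Hence $\BDelta$ also changes only slightly. Nonzero entries remain nonzero, and $|\Delta_e|<1$ continues to force the zeros.

(ii) The problem is invariant under conjugation by $\I\otimes\bm\Pi$ for every signed permutation matrix $\bm\Pi$. Its unique solution therefore has the form $\X\otimes\I_r$. On such matrices, the objective is $r$ times that of \eqref{gl} with weight $\lambda r^{1/p-1}$.
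\end{proof}

\section{Sampled data}\label{sec:sample}

The data in Theorem~\ref{thm:main} are finely tuned. We now consider the sample covariance matrix
\begin{equation}\label{sample}
\C=\frac1N\sum_{a=1}^N\bm\xi_a\bm\xi_a^\top,
\end{equation}
where the $\bm\xi_a$ are independent centered Gaussian vectors with covariance $\BSigma\succ\O$.

\subsection{Long paths that survive sampling}

We say that $\C$ is \emph{within a factor $c$} of $\BSigma$ if $c^{-1}\BSigma\preceq\C\preceq c\BSigma$. Such a perturbation destroys the precise values of the entries, but it retains nearly exact linear relations among the variables. We therefore encode the data in such relations. Variables of large variance will force the solution towards the form $\V\Y\V^\top$. The penalty on the additional entries of this matrix then supplies the required linear term in $\Y$.

\begin{LEMM}\label{lem:encode}
Let Assumption~\ref{assm} hold, let $q:=2d+1$ be a prime with $q\equiv1\pmod4$, and put $n:=d+q$. There exist
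\[
\V=\begin{pmatrix}\nu\I\\ \B\end{pmatrix}\in\Real^{n\times d}\quad\mbox{with}\quad\nu>0,\quad\V^\top\one=\bm0,
\]
a nonzero $\bm v\in\Real^d$, and $\widehat\S\in\SMAT^n$ with diagonal $\theta$, off-diagonal entries $\pm1$, and entries $-1$ on $\FC$, such that the following holds. For each $A\subseteq\EC$, there are $t_A>0$ and $\widehat\U^A$, supported on $\FC\setminus A$ with entries in $(0,2)$ there, for which
\[
\Y^A:=\big(t_A\bm v\bm v^\top+\V^\top(\widehat\S+\widehat\U^A)\V\big)^{-1}\succ\O.
\]
The matrix $\V\Y^A\V^\top$ vanishes on $\FC\setminus A$ and has sign $\widehat S_e$ on every other pair $e$.
\end{LEMM}

\begin{proof}
Take an admissible $\K\in\SMAT^d$ with sign matrix $\S$. Write $e_1=\{i,j\}$ and put $\bm v:=\K^{-1}(\bm e_i-\bm e_j)$. Lemma~\ref{lem:lift} applies with $\D:=\bm v\bm v^\top$ and provides $\BGamma$, $\U^A_\eta$ and $\X^A$.

We use Paley's matrix of quadratic characters modulo $q$~\cite{Paley}. It is a symmetric matrix $\P$ of order $q$ with zero diagonal and off-diagonal entries $\pm1$, and it satisfies $\P\one=\bm0$ and $\P^2=q\I-\J$. Its eigenspace for $\sqrt q$ has dimension $d$. Let the columns of $\R$ be an orthonormal basis of this space. Then $\R^\top\one=\bm0$, and
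\[
\R\R^\top=\tfrac12\big(\I-\J/q+\P/\sqrt q\big)
\]
has the same off-diagonal signs as $\P$. The rows of $\R$ are nonzero. After a generic orthogonal change of basis, $\R\K^{1/2}$ therefore has no zero entry. Define
\begin{gather*}
\S_1:=\sign(\R\K^{1/2}),\qquad\S_2:=\P+\theta\I,\qquad
\widehat\S:=\begin{pmatrix}\S&\S_1^\top\\ \S_1&\S_2\end{pmatrix},\\
\B_0:=(\sqrt q+\theta)^{-1/2}\R\K^{-1/2},
\end{gather*}
where the sign is taken entrywise. Then $\B_0^\top\S_2\B_0=\K^{-1}$. Also, $\B_0\K$ has the signs $\S_1$, and $\B_0\K\B_0^\top$ has the off-diagonal signs $\S_2$.

For $\Z\in\SMAT^d$, put $\B:=\B_0(\I+\K\Z)-(\nu/q)\J$. This ensures $\V^\top\one=\bm0$. Consider the equation
\begin{equation}\label{encode}
\V^\top\widehat\S\V=\B^\top\S_2\B+\nu(\B^\top\S_1+\S_1^\top\B)+\nu^2\S=\K^{-1}+\eta\BGamma.
\end{equation}
It holds at $\nu=\eta=0$, $\Z=\O$, and the derivative of its left-hand side in $\Z$ at this point is twice the identity map. By the implicit function theorem, it has a solution with $\B\to\B_0$ as $(\nu,\eta)\to(0,0)$.

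Take $\nu>0$ small, and then $\eta>0$ sufficiently small relative to $\nu^2$. Put $t_A:=\eta s_A$ and $\widehat\U^A:=\eta\nu^{-2}\U^A_\eta$. By \eqref{encode}, $\Y^A=\X^A$. The blocks of $\V\Y^A\V^\top$ are $\nu^2\X^A$, $\nu\B\X^A$ and $\B\X^A\B^\top$. The first has the required pattern by Lemma~\ref{lem:lift}. The others have it because $\B$ is close to $\B_0$ and $\X^A$ is close to $\K$.
\end{proof}

After this encoding, a perturbation of the data affects in the limit only the coefficient of $\bm v\bm v^\top$. A change of $\lambda$ compensates for it.

\begin{THEO}\label{thm:robust}
Let $d\ge64$ be such that $2d+1$ is a prime congruent to $1$ modulo $4$, and put $n:=3d+1$. For every $c\ge1$, there is a positive definite $\BSigma\in\SMAT^n$ with the following property. Every $\C$ within a factor $c$ of $\BSigma$, and its correlation matrix $\overline\C$, satisfy
\begin{equation}\label{robust}
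\min\{\pi(\C),\pi(\overline\C)\}\ge2^{d^2/2-16d^{3/2}}.
\end{equation}
Consequently, for every $\delta>0$ there is $\BSigma$ such that, for each $N\ge n$, the matrix \eqref{sample} satisfies \eqref{robust} with probability at least $1-\delta$.
\end{THEO}

\begin{proof}
Apply Lemma~\ref{lem:encode} with the parameters used in \eqref{size}. For $\tau>0$ and an invertible matrix $\bm E$ of order $q$, define
\[
\T:=\begin{pmatrix}\nu\I&\O\\ \B&\bm E\end{pmatrix},\qquad
\L:=\diag\Big(\frac{\bm v\bm v^\top}{\|\bm v\|}+\tau\I,\ \I\Big),\qquad
\BSigma:=\T^{-\top}\L^2\T^{-1}.
\]
We first show that there is $\tau>0$ such that $\pi(\C)\ge2^{|\EC|}$ whenever $\|\bm E\|\le\tau$ and $\C$ is within a factor $2c$ of $\BSigma$.

Such a matrix has the form $\C=\T^{-\top}\L\G\L\T^{-1}$, where $\G$ belongs to the compact set of matrices within a factor $2c$ of $\I$. Fix $A\subseteq\EC$. For $\U$ supported on $\FC\setminus A$, put
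\[
\Z:=\L\G\L+\lambda\T^\top(\widehat\S+\U)\T,\qquad\X:=\T\Z^{-1}\T^\top.
\]
When $\T$ is invertible and $\Z\succ\O$, we have $\X^{-1}=\C+\lambda(\widehat\S+\U)$. The formulas for $\Z$ and $\X$ are smooth wherever $\Z\succ\O$, including at $(\tau,\bm E)=(0,\O)$. At that point, the last diagonal block of $\Z$ is $\G_{22}$, and its Schur complement is
\[
\chi\bm v\bm v^\top+\lambda\V^\top(\widehat\S+\U)\V,\qquad
\chi:=\frac{\bm v^\top(\G_{11}-\G_{12}\G_{22}^{-1}\G_{21})\bm v}{\|\bm v\|^2}>0.
\]
Choose $\lambda:=\chi/t_A$ and $\U:=\widehat\U^A$. The Schur complement becomes $\lambda(\Y^A)^{-1}$. Hence $\Z\succ\O$ and $\X=\lambda^{-1}\V\Y^A\V^\top$.

For all values of the parameters, $X_e=\nu^2(\Z^{-1})_e$ on $\FC$ and $\T^\top\U\T=\nu^2\U$. By \eqref{bij}, the equations $X_e=0$ for $e\in\FC\setminus A$ have an invertible Jacobian in $\U$. Keeping $\lambda$ fixed, we can solve them for all parameters in a neighborhood of $(0,\O,\G)$. In a small enough neighborhood, $\Z$ stays positive definite, the other off-diagonal entries of $\X$ keep their signs, and $U_e\in(0,2)$ on $\FC\setminus A$. For invertible $\bm E$, condition \eqref{kkt} then gives $G(\C,\lambda)\cap\EC=A$. Compactness in $\G$ and finiteness in $A$ provide the required $\tau$.

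We next treat standardization. Fix this $\tau$ and take $\bm E:=(\tau^{-2}\I+\omega^2\J)^{-1/2}$, which has norm at most $\tau$ for every $\omega$. The matrix $\BSigma$ is the covariance of a vector $(\bm x,\bm y)$ in which $\bm y$ has covariance $\tau^{-2}\I+\omega^2\J$, while $\nu\bm x+\B^\top\bm y$ is independent of $\bm y$ and has a law that does not depend on $\omega$. Since $\B^\top\one=-\nu\one$, it follows that
\[
\BSigma=\BSigma_0+\omega^2\J
\]
with a fixed $\BSigma_0\succ\O$. In the coordinates $(\xi_1/\omega,\xi_2-\xi_1,\dots,\xi_n-\xi_1)$, this covariance converges as $\omega\to\infty$ to a positive definite matrix $\diag(1,\bm\Omega)$.

Let $\C$ be within a factor $c$ of $\BSigma$, and write it as the Gram matrix of vectors $\omega\bm z_1,\ \omega\bm z_1+\bm z_2,\dots,\ \omega\bm z_1+\bm z_n$. The Gram matrix $\G'$ of $\bm z_1,\dots,\bm z_n$ is within a factor $c+o(1)$ of $\diag(1,\bm\Omega)$. Rescaling the original vectors to the length of the first gives the Gram matrix $C_{11}\overline\C$. This replaces $\bm z_i$, for $i\ge2$, by
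\[
\bm z_i-\frac{\bm z_1^\top\bm z_i}{\|\bm z_1\|^2}\bm z_1+O(1/\omega),
\]
uniformly in $\C$. Up to $O(1/\omega)$, the matrix $\G'$ is thus replaced by the block diagonal matrix formed from $G'_{11}$ and its Schur complement. Schur complements are monotone, so the result is again within a factor $c+o(1)$ of $\diag(1,\bm\Omega)$. For large $\omega$, the matrix $C_{11}\overline\C$ is therefore within a factor $2c$ of $\BSigma$. Together with \eqref{size}, this proves \eqref{robust}.

Finally, for \eqref{sample} the law of $\BSigma^{-1/2}\C\BSigma^{-1/2}$ does not depend on $\BSigma$. This matrix is almost surely positive definite for $N\ge n$ and tends to $\I$ in probability as $N\to\infty$. Hence there is $c=c(n,\delta)$ such that, for each $N\ge n$, it is within a factor $c$ of $\I$ with probability at least $1-\delta$.
\end{proof}

\subsection{Short paths for well-conditioned populations}

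Neither good conditioning nor sampling noise alone prevents a long path. We now show that they do so together. The proof conditions on all entries of the data but one, as in the isolation arguments of smoothed analysis~\cite{BV}. The result is a counterpart of the lasso bound in~\cite{LS}.

\begin{THEO}\label{thm:upper}
Let $\C$ be given by \eqref{sample} with $N\ge2n+6$, and put $\kappa:=\cond(\BSigma)$. Then
\[
\Ex\,\pi(\C)=O\big(n^4N^{1/2}\kappa^{3/2}\big),
\]
with an absolute implied constant.
\end{THEO}

\begin{proof}
We may assume $\|\BSigma\|=1$. The graph is empty for $\lambda\ge\Lambda:=\max_iC_{ii}$. Fix a pair $e$ and condition on all entries of $\C$ except $C_e$. For $0\le\lambda\le\Lambda$, let $\Y(\lambda)$ solve \eqref{gl} with the additional constraint $Y_e=0$, and put $\V(\lambda):=\Y(\lambda)^{-1}$. These matrices do not depend on $C_e$, and they satisfy \eqref{kkt} outside $e$. Therefore
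\begin{equation}\label{status}
e\notin G(\C,\lambda)\quad\Longleftrightarrow\quad|V_e(\lambda)-C_e|\le\lambda.
\end{equation}

We first bound the total variation of $V_e$. Let $\lambda<\lambda'$, and use primes for the quantities at $\lambda'$. Since $\Y-\Y'$ vanishes at $e$, the optimality conditions give
\[
(\Y-\Y')\bullet(\V'-\V)=(\Y-\Y')\bullet(\lambda'\BDelta'-\lambda\BDelta)
\le(\lambda'-\lambda)(|\Y|_\theta-|\Y'|_\theta).
\]
We have $\Y-\Y'=\Y(\V'-\V)\Y'$, and both $\V$ and $\V'$ have trace at most $2n\Lambda$. Hence the left-hand side is at least $\|\V'-\V\|_F^2/(2n\Lambda)^2$. It follows that $|\Y(\lambda)|_\theta$ is nonincreasing and that $\V$ is continuous. By the Cauchy--Schwarz inequality over partitions of $[0,\Lambda]$, the total variation of $V_e$ is at most $2n\Lambda(\Lambda|\Y(0)|_\theta)^{1/2}$.

The matrix $\V(0)$ agrees with $\C$ outside $e$ and maximizes the determinant over the positive definite choices of that entry. The determinant is quadratic in the entry and vanishes at both ends of the interval of these choices. Thus $V_e(0)$ is the midpoint of the interval, and $2\V(0)-\C\succ\O$. This gives $\Y(0)\preceq2\C^{-1}$ and $|\Y(0)|_\theta\le n\tr\Y(0)\le2n\tr\C^{-1}$. Since $\Lambda\tr\C^{-1}\ge1$, each of the functions $V_e(\lambda)\pm\lambda$ has total variation at most
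\[
R:=4(n\Lambda)^{3/2}(\tr\C^{-1})^{1/2}.
\]

Let $\zeta_e$ count the solutions in $[0,\Lambda]$ of the two equations $V_e(\lambda)\pm\lambda=C_e$. The Wishart density is proportional to $(\det\C)^{(N-n-1)/2}\exp(-N\BSigma^{-1}\bullet\C/2)$. The conditional density $\rho$ of $C_e$ therefore vanishes at the ends of its interval and has logarithmic derivative
\[
\psi:=(N-n-1)(\C^{-1})_e-N(\BSigma^{-1})_e.
\]
Hence $\sup\rho\le\frac12\int|\rho'|=\frac12\int|\psi|\rho$. By Banach's indicatrix theorem~\cite{Banach}, the integral over $y$ of the number of solutions of $g(\lambda)=y$ equals the total variation of a continuous function $g$. The two total variations do not depend on $C_e$ and are at most $R$ for every value of $C_e$. We conclude that
\begin{equation}\label{rice}
\Ex\,\zeta_e\le\Ex[R|\psi|]\le(\Ex R^2)^{1/2}(\Ex\,\psi^2)^{1/2}.
\end{equation}

The moments of the inverse Wishart distribution~\cite{vonRosen} satisfy
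\[
\Ex\,\C^{-1}=\frac{N\BSigma^{-1}}{N-n-1},\qquad
\operatorname{Var}(\C^{-1})_{ij}\le\frac{2N^2(\BSigma^{-1})_{ii}(\BSigma^{-1})_{jj}}{(N-n-1)^2(N-n-3)}.
\]
As $N-n-3\ge N/2$, we get $\Ex\,\psi^2\le4N\kappa^2$ and $\Ex(\tr\C^{-1})^2=O(n^2\kappa^2)$. Also $\Ex\,\Lambda^6=O(1)$, because $\Sigma_{ii}\le1$ and $\sum_i\Ex(C_{ii}-\Sigma_{ii})^6=O(nN^{-3})$. The Cauchy--Schwarz inequality gives $\Ex R^2=O(n^4\kappa)$, and \eqref{rice} yields $\Ex\,\zeta_e=O(n^2N^{1/2}\kappa^{3/2})$.

By \eqref{status}, the graph is constant between consecutive weights counted by the $\zeta_e$. Hence $\pi(\C)\le1+2\sum_e\zeta_e$, and summing over all pairs proves the theorem.
\end{proof}

Taking $N=2n+6$ shows that the populations of Theorem~\ref{thm:robust} with $\delta\le1/2$ must have condition number $2^{\Omega(n^2)}$.

\section{Conclusion}\label{sec:conclusion}

The largest number of graphs on one graphical lasso path is $2^{\binom n2-O(n^{3/2})}$. A count of $2^{\Omega(n^2)}$ is possible for data with condition number arbitrarily close to one, and also for random samples from a suitable ill-conditioned Gaussian distribution. With at least $2n+6$ samples from a well-conditioned Gaussian distribution, the expected count is polynomial.

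Several questions remain open. We do not know the true size of the term $O(n^{3/2})$, or the optimal exponent for a fixed condition number. Theorem~\ref{thm:upper} does not cover $N<n$, where the sample covariance matrix has no density. Within the general model \eqref{primal}, it would also be of interest to count the clusterings along a path when the hidden clustering weight is not small.

\end{document}
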